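# Matching the Oracle with an Inaccurate Draft: Optimal Head Aggregation for Prompt Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Draft-based prompt compression keeps the tokens that a small model attends to, usually after taking a maximum over its heads. The theory offered for it compares one draft head with one target head and does not cover this step. We ask how $H$ draft heads should be combined, and how many tokens are needed to compete with an oracle that keeps the target's best $k$. We assume that a linear readout of the draft's attention layer predicts a target head's output on all prompts, with error at most $\epsilon$ times the diameter of the target's values. We prove that: (i) for every $\epsilon<1/4$, a new rule, **SpanPC**, keeps $O_\epsilon(Hk)$ tokens and retains **at least as much target attention as the oracle**, with no error term; (ii) both the budget $Hk$ and the threshold $1/4$ are optimal; and (iii) merely to come within a small constant of the oracle, max aggregation needs $\Theta_\epsilon(H^3k)$ tokens in the worst case, and mean aggregation needs $\Theta_\epsilon(H^2k)$. We also determine how these gaps shrink when cancellation between heads is limited. The guarantee for SpanPC is independent of the weights, the dimensions and the prompt length.

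## 1 Introduction

Long prompts are expensive for large language models, and much of a long prompt receives little attention. Prompt compression removes such tokens before the large *target* model reads them. Since the target's attention is not yet available at that point, SpecPrefill (Liu et al., 2025) and SpecPC (Galim et al., 2026) consult a small *draft* model. They score each token by the largest attention that any draft head gives it.

Galim et al. justify this approach by arguing that similar outputs force similar attention. Their analysis has one head in each model, while their algorithm combines many. The difference matters. Several draft heads can jointly reproduce a target head even though each nearly ignores the tokens that the target attends to most. Other heads can meanwhile fill the budget with irrelevant tokens.

We show that a draft's attention matrix still identifies the important tokens. The reliable information lies in the *linear relations among its columns*, which a rule that scores each token separately cannot see. Our main contributions are:

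1. We prove that linear relations among draft attention columns transfer to the target's attention up to a constant factor, even when the draft has constant output error (Theorem 1).
2. We derive SpanPC, which matches the oracle with $O_\epsilon(Hk)$ tokens (Theorem 2). We give variants for many queries and for nonlinear and deep drafts (Theorems 3 and 4).
3. We prove matching lower bounds on the budget and on the required accuracy (Theorem 5).
4. We determine the worst-case performance of max and mean aggregation up to constants, and show that the mean is optimal among monotone scores (Theorem 6).

## 2 Related Work

**Table 1.** Budget needed to compete with the oracle's $k$ tokens for one query, with $H\ge2$ and fixed $0<\epsilon<1/4$. Here $m=\min\{H,\ln(1+K)\}$, where $K$ bounds the gain of the readout (Section 3). With no bound on the gain, $m=H$.

| Rule | Within $1/4$ of the oracle's attention mass | At least the oracle's mass |
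|---|---|---|
| Max over heads | $\Theta(m^2Hk)$ | no finite budget |
| Mean over heads | $\Theta(mHk)$ | no finite budget |
| Any monotone score | $\Omega(mHk)$ | no finite budget |
| **SpanPC** | $\Theta(Hk)$ | $\Theta(Hk)$ |
| Any rule | $\Omega(Hk)$ | $\ge Hk$ |

**Draft-based Prompt Compression.** Selection by draft attention works well empirically, including across model families (Liu et al., 2025; Galim et al., 2026; Upasani et al., 2026). The closest theoretical results are Theorems 2 and 3 of Galim et al., which compare two single heads on shared embeddings. The first assumes sparse attention and restricted isometry. The second assumes output agreement on all inputs and has a constant exponential in the weight norms. Both depend on the smallest singular value of the value matrix, and both leave an attention error proportional to the draft's error. In Theorem 2 below, the draft's error affects only the budget.

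**Identifiability of Attention.** The output on a single prompt does not determine attention (Brunner et al., 2020). Exact outputs on suitable prompts determine a single head (Bhattamishra et al., 2026), and also a multi-head layer once equal heads are merged (Kim & Kim, 2026). Kim and Kim prove stability for small errors with a model-dependent constant, and show that no uniform constant exists for parameter recovery. We obtain uniform constants for token selection, which does not require matching heads. We use their observation that the output is a rational function of the number of copies of a token.

**Selection with Guarantees.** Haverbeck et al. (2026) find minimax rates for compressing a KV cache that is available to the compressor. LevAttention (Kannan et al., 2024) uses sensitivities of a model's own keys to find all heavy entries of polynomial attention, and Theorem 3 uses the same counting argument. Our rules never see the target's keys or values.

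We borrow three further tools: barycentric spanners (Awerbuch & Kleinberg, 2008), repeated peeling of small summaries (Agarwal et al., 2008), and the rational Chebyshev functions and Markov inequalities studied by Borwein et al. (1994).

## 3 Proposed Framework: Token Selection with a Multi-Head Draft

Fix a query and a finite alphabet $\mathcal X$. A *head* consists of weights $\kappa:\mathcal X\to(0,\infty)$, which are the exponentiated logits, and a map $v$ from $\mathcal X$ to a Euclidean space of values. On a prompt $X=(x_1,\dots,x_n)$, its attention and output are

$$
a_j=\frac{\kappa(x_j)}{\sum_i\kappa(x_i)},\qquad y(X)=\sum_j a_j\,v(x_j).
$$

The target is one head $(\kappa,v)$, scaled so that $\operatorname{diam}v=\max_{x,x'}\|v(x)-v(x')\|=1$. The draft has heads $(\hat\kappa_h,\hat v_h)$ with outputs $\hat y_h\in\mathbb R^{d_v}$, for $h=1,\dots,H$. Its attention matrix is $\hat A=(\hat a_{hj})\in\mathbb R^{H\times n}$, with columns $\hat A_j$. The two models need not share embeddings or dimensions.

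**Definition.** The target is *$\epsilon$-predictable* if there are linear maps $P_h$ such that $\hat y=\sum_hP_h\hat y_h$ satisfies

$$
\|y(X)-\hat y(X)\|\le\epsilon\qquad\text{for every prompt }X. \tag{1}
$$

The *gain* of this readout is $\sum_h\operatorname{diam}(P_h\hat v_h)$.

A large gain means that large contributions from different heads cancel. As in Theorem 3 of Galim et al., agreement is required on all inputs, although we measure it at one query. The maps $P_h$ need only exist, and our algorithms do not know them.

For $S\subseteq[n]$, write $a(S)=\sum_{j\in S}a_j$. The *regret* of keeping $S$ is

$$
\operatorname{Reg}_k(S)=\max_{|T|\le k}a(T)-a(S).
$$

Retained attention controls the output on the compressed prompt $X_S$. Indeed, $y(X)=a(S)\,y(X_S)+(1-a(S))\,y(X_{[n]\setminus S})$, so

$$
\|y(X_S)-y(X)\|\le 1-a(S). \tag{2}
$$

### 3.1 Justification for Span-based Selection

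For $0\le\epsilon<1/4$, put

$$
\Lambda=\left(\frac{1+2\sqrt\epsilon}{1-2\sqrt\epsilon}\right)^4 .
$$

Thus $\Lambda=1+O(\sqrt\epsilon)$ as $\epsilon\to0$.

**Theorem 1.** *Suppose the target is $\epsilon$-predictable with $\epsilon<1/4$. On every prompt, and for all $u,u'\in\mathbb R^n_{\ge0}$,*

$$
\hat Au=\hat Au'\quad\Longrightarrow\quad a^Tu\le\Lambda\,a^Tu'. \tag{3}
$$

*Moreover, the row span of $\hat A$ contains a vector $f$ with $f\ge a$ entrywise and $\|f\|_1\le\Lambda$.*

To see the idea, read $u$ and $u'$ as numbers of copies of the prompt's tokens. If $\hat Au=\hat Au'$, every softmax denominator of the draft is constant between these two prompts, so the draft's output changes linearly. The target's output can stay close to linear only if its own denominator changes little. The draft's values play no part in this argument, which is why the bound does not depend on the gain (proof in Appendix B.1).

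## 4 Span-based Selection Methods

### 4.1 SpanPC: Matching the Oracle

For $\beta\ge1$, a *$\beta$-spanner* of a finite family of vectors is a basis chosen from the family in which every member has coefficients in $[-\beta,\beta]$. By Cramer's rule, a basis of maximum volume is a $1$-spanner.

SpanPC (Algorithm 1) finds a $\beta$-spanner of the columns of $\hat A$, keeps those tokens, and repeats on the remaining columns. Each round keeps at most $H$ tokens.

**Theorem 2.** *Let $\epsilon<1/4$, and run SpanPC for $\lceil\beta\Lambda k\rceil$ rounds. Its output satisfies $|S|\le H\lceil\beta\Lambda k\rceil$ and*

$$
a(S)\ \ge\ \max_{|T|\le k}a(T)
$$

*simultaneously for every $\epsilon$-predictable target head.*

By (2), the output error after compression is at most the target's attention outside its own top $k$ tokens. This can be arbitrarily smaller than $\epsilon$, so the compressed target can be far more accurate than the draft that chose its prompt. One set $S$ serves all predictable heads of a multi-head target, so the budget does not grow with their number (proof in Appendix B.2).

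### 4.2 SensPC: Importance Averaged over Queries

Galim et al. define importance as attention averaged over output queries. Consider $Q$ queries, with target attention vectors $a^{(i)}$ and draft matrices $\hat A^{(i)}$, and measure regret using $s=\frac1Q\sum_ia^{(i)}$ in place of $a$. The $\ell_1$ sensitivity of token $j$ is

$$
\sigma_j(\hat A)=\max\{|f_j| : f\in\operatorname{rowspan}\hat A,\ \|f\|_1\le1\}.
$$

SensPC keeps the $B$ tokens with the largest values of $\bar\sigma_j=\frac1Q\sum_i\sigma_j(\hat A^{(i)})$.

**Theorem 3.** *If the target is $\epsilon$-predictable at each query, with $\epsilon<1/4$, then SensPC has regret at most $\Lambda Hk/B$.*

The bound does not depend on $Q$, and the readout may differ between queries (proof in Appendix B.3).

### 4.3 SpanPC-V: Nonlinear and Deep Drafts

Now allow $\hat y=\Phi(\hat y_1,\dots,\hat y_H)$ in (1), where $\Phi$ is any continuous function, such as an MLP. We call a draft *sequential* if, in addition, $\hat\kappa_h$ may depend continuously on $\hat y_1,\dots,\hat y_{h-1}$. This describes a query passing through any number of layers over fixed keys and values.

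SpanPC-V runs Algorithm 1 on the matrix $M$ with $H(d_v+1)$ rows whose $j$th column is

$$
M_j=\big(\hat a_{hj},\ \hat a_{hj}\,\hat v_h(x_j)\big)_{h\le H}.
$$

**Theorem 4.** *Suppose (1) holds with a continuous readout and $\epsilon<1/4$.*

*(i) If the weights $\hat\kappa_h$ are fixed, SpanPC-V has regret at most zero after $\lceil\beta\Lambda k\rceil$ rounds. It keeps at most $H(d_v+1)\lceil\beta\Lambda k\rceil$ tokens.*

*(ii) For a sequential draft, every token $j$ dropped after $r$ rounds satisfies*

$$
a_j\big(\|v(x_j)-y(X)\|-2\epsilon\big)\le 2\beta/r .
$$

At any depth, then, a dropped token either has little target attention or has a value close to the existing output (proof in Appendix B.4).

## 5 Comparison with Other Rules

### 5.1 Setup

A *rule with budget $B$* is a function from the draft's attention matrices to a set of at most $B$ positions. Its *worst-case regret* is the supremum of the regret over alphabets, drafts, $\epsilon$-predictable targets and prompts.

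A *monotone rule* keeps the $B$ tokens with the largest scores $\phi(\hat A_j)$. Here $\phi$ is nondecreasing in each coordinate and increases strictly when all coordinates do. Examples include the maximum, the mean, weighted means and $\ell_p$ norms. For one query, SpecPC and SpecPrefill use the maximum before they pool neighboring tokens.

### 5.2 Results

We first show that the guarantees of Theorems 2, 3 and 4(i) are essentially optimal.

**Theorem 5.** *Every rule with budget $B$ has the following limitations.*

*(i) Its worst-case regret is at least $1-B/(Hk)$, even when $\epsilon=0$ and the gain is $1$.*

*(ii) When $\epsilon=1/4$, its worst-case regret is $1$.*

*(iii) If $H\ge2$ and $B\ge Hk$, there is a number of queries for which its worst-case regret is at least $Hk/(10B)$, even when $\epsilon=0$.*

*(iv) With continuous readouts, its worst-case regret is $1$, even when $\epsilon=0$. A rule that also sees the draft's values still needs $B\ge H\lfloor d_v/2\rfloor k$ to guarantee regret at most zero.*

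Theorem 2 and part (ii) give a sharp threshold. If the draft's error is below a quarter of the value diameter, its attention suffices to match the oracle. At exactly a quarter, its attention can be useless (proof in Appendix B.5).

We next turn to the aggregation rules used in practice.

**Theorem 6.** *Fix $0<\epsilon<1/4$. There are $c,C>0$, depending only on $\epsilon$, with the following property. Let $B\ge H\ge2$, restrict to readouts of gain at most $K\in[2,\infty]$, and put $m=\min\{H,\ln(1+K)\}$. The worst-case regrets of the max and mean rules satisfy*

$$
\tfrac12\min\Big\{1,\ c\,\frac{m^2Hk}{B}\Big\}\le \operatorname{Reg}^{\max}\le C\,\frac{m^2Hk}{B},
$$

$$
\tfrac12\min\Big\{1,\ c\,\frac{mHk}{B}\Big\}\le \operatorname{Reg}^{\rm mean}\le C\,\frac{mHk}{B}.
$$

*The lower bound for the mean holds for every monotone rule.*

The factor $m^2$ arises because about $m$ cancelling heads can imitate a target head while each gives an important token about $m^2$ times less attention. A Markov-type inequality shows that no greater discrepancy is possible (proof in Appendix B.6).

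The theorem also gives a multi-head justification for max aggregation. If the gain is polynomial in $H$, the maximum reaches any fixed regret with a budget only $O(\log^2H)$ times the optimum.

### 5.3 Efficiency

For $\beta=2$, a spanner in dimension $H\ge2$ can be computed in polynomial time with $O(H^2\log H)$ maximizations of a linear function over the family (Awerbuch & Kleinberg, 2008). Each maximization is one pass over the columns. For fixed $H$ and $k$, SpanPC therefore takes time linear in $n$. Each sensitivity used by SensPC is the value of a linear program.

## 6 Discussion

We determined how many tokens a multi-head draft must keep to compete with the target's own top $k$. The answer is of order $Hk$ whenever the relative output error is below $1/4$. Max and mean aggregation miss this budget by factors $m^2$ and $m$, and no monotone score can guarantee zero regret. Choosing tokens whose attention columns span the others removes both losses.

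**Limitations and Future Work.** These are worst-case results, and we have run no experiments. For drafts with hundreds of heads, $Hk$ may exceed practical budgets. We treat keys and values as fixed functions of a token, with any position information included in the token. We do not model pooling or the recomputation of contextual embeddings after compression.

Assumption (1) covers arbitrarily long prompts with repeated tokens, and some requirement of this kind is needed. If every prompt had length $n$ and exactly one relevant token, a uniform head could retrieve that token by storing $n$ times its value. Finding the weakest sufficient family of prompts remains open, as does a guarantee for deep targets.

# Appendix

## A Algorithm Pseudocode

**Algorithm 1: SpanPC**

**Input:** matrix $\hat A$, number of rounds $r$, tolerance $\beta\ge1$.

1. Set $U\gets[n]$.
2. For $\ell=1,\dots,r$, stopping early if $U$ is empty:
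   - Choose $S_\ell\subseteq U$ whose columns form a basis of $\operatorname{span}\{\hat A_j:j\in U\}$.
   - While some $j\in U$ has an expansion $\hat A_j=\sum_{i\in S_\ell}\xi_i\hat A_i$ with some $|\xi_i|>\beta$, replace that $i$ by $j$ in $S_\ell$.
   - Set $U\gets U\setminus S_\ell$.
3. Return $S=\bigcup_\ell S_\ell$.

Each replacement multiplies the volume of the basis by $|\xi_i|>1$, so the inner loop terminates. The proofs apply to any method of finding the spanners.

## B Mathematical Proofs

A *weighted prompt* is a nonzero $w\in\mathbb R_{\ge0}^{\mathcal X}$. Define

$$
\kappa(w)=\sum_xw(x)\kappa(x),\qquad y(w)=\frac{\sum_xw(x)\kappa(x)v(x)}{\kappa(w)},
$$

and likewise for the draft. Let $\delta_x$ denote one copy of $x$. For a prompt $X$ and $u\in\mathbb R^n_{\ge0}$, put $X_u=\sum_ju_j\delta_{x_j}$. Fix tokens $z_+,z_-$ with $\|v(z_+)-v(z_-)\|=1$.

**Lemma 1.** *Inequality (1) holds for all weighted prompts. This remains true for continuous readouts and sequential drafts.*

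*Proof.* An integer vector $w$ is an ordinary prompt. All head outputs are continuous in $w$ and unchanged when $w$ is rescaled. The inequality therefore extends to rational $w$, and then to real $w$. ∎

**Lemma 2.** *Let $2\le K<\infty$ and $L=\ln(1+K)$. Suppose that*

$$
F(t)=c_0+\sum_{h=1}^H\frac{c_h}{1+p_ht}
$$

*has $p_h>0$, $\sum_{h\ge1}|c_h|\le K/2$, and $|F|\le1$ on $[0,\infty)$. For $\theta>0$, put*

$$
\Sigma=\sum_{h:\,p_h>\theta}\sqrt{p_h}+L\sqrt\theta .
$$

*Then $|F(t)-F(0)|\le48\,\Sigma^2t$ for all $t\ge0$.*

*Proof.* Let $b_h=\sqrt{p_h}$, and define

$$
W(z)=\prod_{h:\,p_h>\theta}\frac{1+ib_hz}{1-ib_hz},\qquad G(z)=W(z)F(z^2).
$$

We work in the strip $0\le\operatorname{Im}z\le1/(2\sqrt\theta)$. There, every factor of $W$ has modulus at most $1$, and $|1-ib_hz|\ge1$. We bound the terms of $G$ separately.

- If $p_h>\theta$, then $W(z)/(1+p_hz^2)$ equals $(1-ib_hz)^{-2}$ times the other factors of $W$. It is analytic and bounded by $1$.
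- If $p_h\le\theta$, then $\operatorname{Re}(1+p_hz^2)\ge3/4$.
- Letting $t\to\infty$ in $|F(t)|\le1$ gives $|c_0|\le1$.

Thus $G$ is analytic in the strip and $|G|\le1+2K/3\le e^L$. On the real axis, $|G|\le1$. Hadamard's three-lines theorem gives

$$
|G(z)|\le\exp\big(2L\sqrt\theta\,\operatorname{Im}z\big).
$$

Now let $|z|\le1/(2\Sigma)$ with $\operatorname{Im}z\ge0$. Since $L\ge1$, this point lies in the strip, and $|G(z)|\le e$. Also,

$$
|W(z)|\ge\prod_{p_h>\theta}(1-b_h|z|)^2\ge\Big(1-|z|\sum_{p_h>\theta}b_h\Big)^2\ge\frac14 .
$$

Hence $|F|\le4e<11$ on the complex disc $|t|\le1/(4\Sigma^2)$, which contains no pole of $F$. On this disc $|F-F(0)|\le12$, and the Schwarz lemma gives the claim. For larger real $t$, it follows from $|F(t)-F(0)|\le2$. ∎

**Lemma 3.** *Let $0<\epsilon<1/4$ and $\lambda=\ln(2/\epsilon)$, and let $q\ge2\lambda$ be an integer. There are $p_1,\dots,p_q\in(0,\lambda^2/q^2]$ and real numbers $c_h$ with $\sum_h|c_h|\le9^q$ such that*

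$$
\Big|\frac1{1+t}-\sum_{h=1}^q\frac{c_h}{1+p_ht}\Big|\le\epsilon\qquad\text{for all }t\ge0. \tag{4}
$$

*Proof.* Put $b_h=\lambda h/(q(q+1))$ and $p_h=b_h^2$. Then $b_h<1/2$ and $\sum_hb_h=\lambda/2$. Let

$$
\Pi(u)=\prod_{h=1}^q\frac{1+b_hu}{1-b_hu}.
$$

The function $(\Pi(u)+\Pi(-u))/2$ is even, so it equals $\Psi(-u^2)$ for a real rational function $\Psi$. This function is finite at infinity, and its only poles are simple poles at the points $-1/p_h$.

For imaginary $u$ we have $|\Pi(u)|=1$, so $|\Psi|\le1$ on $[0,\infty)$. Since $(1+b)/(1-b)\ge e^{2b}$ for $0\le b<1$, we also have $\Psi(-1)\ge e^\lambda/2=1/\epsilon$. Therefore

$$
F(t)=\frac{1-\Psi(t)/\Psi(-1)}{1+t}
$$

is within $\epsilon$ of $1/(1+t)$ for $t\ge0$. It has no pole at $-1$ and vanishes at infinity, so $F(t)=\sum_hc_h/(1+p_ht)$.

To find $c_h$, multiply by $1+p_ht$ and let $u\to1/b_h$ with $t=-u^2$. This gives

$$
|c_h|=\frac{1}{\Psi(-1)}\cdot\frac{p_h}{1-p_h}\cdot2\prod_{g\ne h}\frac{h+g}{|h-g|}
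\le\epsilon\,\frac{(q+h)!}{h!\,h!\,(q-h)!}\le\epsilon\,3^{q+h}.
$$

Summing over $h$ yields $\sum_h|c_h|\le\frac32\epsilon\,9^q\le9^q$. ∎

### B.1 Proof of Theorem 1

The entries of $\hat A$ are positive, so $u=0$ if and only if $u'=0$. Assume both are nonzero, and put

$$
D_0=\kappa(X_{u'}),\qquad D_1=\kappa(X_u),\qquad \rho=(D_1/D_0)^{1/4},\qquad \zeta=\sqrt{D_0D_1}.
$$

Then $\rho^4=a^Tu/a^Tu'$, and we may assume $\rho>1$. For $t\in[0,1]$, define

$$
w_\pm(t)=(1-t)X_{u'}+tX_u+\frac{\zeta}{\kappa(z_\pm)}\,\delta_{z_\pm},\qquad g_\pm(t)=y(w_\pm(t)).
$$

The assumption $\hat Au=\hat Au'$ says that $\hat\kappa_h(X_u)=\hat\kappa_h(X_{u'})$ for every $h$. Each draft denominator is therefore constant along each path, and $\hat y(w_\pm(t))$ is affine in $t$. By Lemma 1,

$$
\|g_\pm(t)-(1-t)g_\pm(0)-tg_\pm(1)\|\le2\epsilon. \tag{5}
$$

The target's denominators at the two endpoints have ratio $(\zeta+D_1)/(\zeta+D_0)=\rho^2$. Hence

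$$
g_\pm(t)=g_\pm(0)+\frac{t\rho^2}{1-t+t\rho^2}\,\big(g_\pm(1)-g_\pm(0)\big).
$$

At $t=1/(1+\rho)$, the fraction equals $\rho/(1+\rho)$. So (5) gives

$$
\frac{\rho-1}{\rho+1}\,\|g_\pm(1)-g_\pm(0)\|\le2\epsilon. \tag{6}
$$

It remains to show that the output moves along at least one of the two paths. For $i=0,1$,

$$
g_+(i)-g_-(i)=\frac{\zeta}{\zeta+D_i}\big(v(z_+)-v(z_-)\big).
$$

Subtracting these two identities and applying the triangle inequality gives

$$
\sum_\pm\|g_\pm(1)-g_\pm(0)\|\ge\frac\zeta{\zeta+D_0}-\frac\zeta{\zeta+D_1}=\frac{\rho^2-1}{\rho^2+1}\ge\frac{\rho-1}{\rho+1}.
$$

Together with (6), this shows that $\big(\frac{\rho-1}{\rho+1}\big)^2\le4\epsilon$. Equivalently, $\rho^4\le\Lambda$, which proves (3).

For the second claim, take $u'=\mathbf 1_n$. Since $\hat A\mathbf 1_n=\mathbf 1_H$ and $a^T\mathbf 1_n=1$, the feasible linear program

$$
\max\{a^Tu:\ u\ge0,\ \hat Au=\mathbf 1_H\}
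$$

has value at most $\Lambda$. By strong duality, there is $\nu\in\mathbb R^H$ with $\hat A^T\nu\ge a$ and $\mathbf 1_H^T\nu\le\Lambda$. Set $f=\hat A^T\nu$. It is nonnegative, so $\|f\|_1=\mathbf 1_H^T\nu\le\Lambda$. ∎

### B.2 Proof of Theorem 2

Each round selects at most $H$ tokens, which gives the size bound. Fix a predictable target and a set $T$ with $|T|\le k$. We may assume that $k'=|T\setminus S|\ge1$. Let $j$ maximize $a_j$ over $T\setminus S$.

Token $j$ remains available in every round. For each $\ell$, we can therefore write $\hat A_j=\sum_{i\in S_\ell}\xi_i\hat A_i$ with $|\xi_i|\le\beta$. Split $\xi=\xi^+-\xi^-$ into its positive and negative parts, and apply (3) with $u=e_j+\xi^-$ and $u'=\xi^+$. We obtain

$$
a_j\le a^Tu\le\Lambda\,a^T\xi^+\le\beta\Lambda\,a(S_\ell).
$$

The sets $S_\ell$ are disjoint, and at most $k-k'$ of them meet $T$. The number that avoid $T$ is thus at least $\beta\Lambda k-(k-k')\ge\beta\Lambda k'$. It follows that

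$$
a(S\setminus T)\ge k'a_j\ge a(T\setminus S).
$$

Adding $a(S\cap T)$ to both sides gives $a(S)\ge a(T)$. ∎

### B.3 Proof of Theorem 3

For each query, the vector $f$ of Theorem 1 gives $a_j\le f_j\le\Lambda\sigma_j(\hat A)$. Averaging over queries gives $s_j\le\Lambda\bar\sigma_j$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector is at most its norm in absolute value. Let $f^1,\dots,f^{H'}$ be such a basis of the row span with the $\ell_1$ norm, where $H'\le H$. Then $\sigma_j\le\sum_l|f^l_j|$, so $\sum_j\sigma_j\le H$.

Consequently $\sum_j\bar\sigma_j\le H$, and every dropped token has $\bar\sigma_j\le H/B$. For $|T|\le k$,

$$
s(T)-s(S)\le s(T\setminus S)\le\Lambda Hk/B. \qquad∎
$$

### B.4 Proof of Theorem 4

(i) If $Mu=Mu'$, every draft head has the same numerator and denominator on $X_u$ as on $X_{u'}$. Thus $\hat y$ is constant along each path $w_\pm(t)$ of Appendix B.1, and (5) holds. The rest of that argument proves (3) with $M$ in place of $\hat A$. Appendix B.2 then applies with at most $H(d_v+1)$ tokens per round.

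(ii) Let $j$ be dropped. Adding its $r$ expansions gives $rM_j=\sum_{i\in S}\xi_iM_i$ with $|\xi_i|\le\beta$. The vector

$$
u=\mathbf 1+(re_j-\xi)/\beta
$$

is nonnegative and satisfies $Mu=M\mathbf 1$.

By induction on $h$, every draft head has the same output on $X_u$ as on $X$. Indeed, if the earlier heads agree, then head $h$ uses the same weights on both prompts, and $Mu=M\mathbf 1$ equates its numerators and denominators. Lemma 1 now gives $\|y(X_u)-y(X)\|\le2\epsilon$.

Write $d_i=v(x_i)-y(X)$, so that $\|d_i\|\le1$ and $\sum_ia_id_i=0$. Then

$$
y(X_u)-y(X)=\frac{\frac r\beta a_jd_j-\sum_{i\in S}\frac{\xi_i}\beta a_id_i}{a^Tu},
\qquad a^Tu\le2+\frac r\beta a_j .
$$

Hence $\frac r\beta a_j\|d_j\|-1\le2\epsilon\big(2+\frac r\beta a_j\big)$. Rearranging and using $1+4\epsilon\le2$ proves the claim. ∎

### B.5 Proof of Theorem 5

(i) Take $n=Hk$ distinct tokens in $H$ blocks of size $k$. Head $h$ has weight $1$ on block $h$ and weight $\eta$ elsewhere, with scalar values of diameter $1$. Each draft head is itself a $0$-predictable target with gain $1$.

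Some block contains at most $B/H$ selected tokens. Take its head as the target. As $\eta\to0$, the regret is at least $1-B/(Hk)-o(1)$. This argument applies even to rules that see the entire draft.

(ii) Use three tokens $+,-,*$ with values $\frac12,-\frac12,0$ and target weights $1,1,\mu$, where $\mu\ge1$. All draft heads have these values and uniform weights. On every prompt, $y=\theta\hat y_1$ for some $\theta\in(0,1]$, and $|\hat y_1|\le1/2$. The readout $\hat y=\hat y_1/2$ therefore has error at most $1/4$.

All prompts of length $B+1$ have the same matrix $\hat A$, so the rule drops a fixed position. Put $*$ there and $+$ elsewhere. The regret tends to $1$ as $\mu\to\infty$.

(iii) Let $Q=\lceil2B/((H-1)k)\rceil$, which is at most $5B/(Hk)$. Take $n$ distinct tokens, and give every head scalar values of diameter $1$. At each query, head $H$ is uniform. Assign disjoint blocks of size $k$ to the other $Q(H-1)$ pairs of a query and a head. Each such pair has weight $1$ on its block and $n^{-2}$ elsewhere.

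The blocks contain at least $2B$ tokens, so the rule keeps at most half of some block. Let the target copy the corresponding head at that query and the uniform head at all other queries. As $n\to\infty$, the importance tends to $1/(Qk)$ on that block and uniformly to zero elsewhere. The regret is at least $1/(2Q)-o(1)$, and $1/(2Q)\ge Hk/(10B)$.

(iv) Use two tokens with values $0,1$ and target weights $1,\mu$. A uniform draft head with these values outputs the frequency $p$ of the second token. The target outputs $\mu p/(1-p+\mu p)$, which is a continuous function of $p$. Make all draft heads uniform, and conclude as in (ii).

For the last claim, take the heads $(\kappa,v)$ constructed in (i) for $H\lfloor d_v/2\rfloor$ blocks. Store each pair $(\kappa,\kappa v)$ in two value coordinates of a uniform draft head. The output of each stored head is the ratio of two output coordinates of the draft. Each is therefore a valid target with $\epsilon=0$, and the argument of (i) applies. ∎

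### B.6 Proof of Theorem 6

**Upper bounds.** Put $\gamma=1/4-\epsilon$, and fix a prompt and a position $j$. Add enough weight on $z_+$ or on $z_-$ that the added part receives target attention $1-\gamma$. The two resulting outputs are at distance $1-\gamma$. One of these two weighted prompts, say $w$, therefore satisfies

$$
\|y(w)-v(x_j)\|\ge(1-\gamma)/2 .
$$

Let $\omega$ be the unit vector in the direction of $y(w)-v(x_j)$, and put $w_t=w+t\delta_{x_j}$. Then

$$
y(w_t)=v(x_j)+\frac{y(w)-v(x_j)}{1+\gamma a_jt},\qquad
\hat y_h(w_t)=\hat v_h(x_j)+\frac{\hat y_h(w)-\hat v_h(x_j)}{1+p_ht},
$$

where $p_h=\hat\kappa_h(x_j)/\hat\kappa_h(w)\le\hat a_{hj}$.

Consider $F(t)=\frac12\langle\omega,\hat y(w_t)-v(x_j)\rangle$. It has the form required by Lemma 2. We have $|F|\le(1+\epsilon)/2\le1$, and $\sum_{h\ge1}|c_h|$ is at most half the gain. If $K=\infty$, we apply the lemma with a finite bound on the gain of this particular readout.

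At $t=(1-\gamma)/(\gamma^2a_j)$, the target's output has moved parallel to $\omega$ by at least $(1-\gamma)^2/2\ge1/2-\gamma$. Hence

$$
2|F(t)-F(0)|\ge\tfrac12-\gamma-2\epsilon=\gamma .
$$

Lemma 2 now gives $a_j\le96\gamma^{-3}\Sigma^2$ for every $\theta>0$. We use three choices of $\theta$.

- As $\theta\to0$, we get $\Sigma^2\to\big(\sum_h\sqrt{p_h}\big)^2\le H\sum_hp_h\le H^2\max_hp_h$.
- With $\theta=\max_hp_h$, we get $\Sigma^2=L^2\max_hp_h$.
- With $\theta=\sum_hp_h/L$, we get $\Sigma\le\sum_hp_h/\sqrt\theta+L\sqrt\theta$, so $\Sigma^2\le4L\sum_hp_h$.

Together, these show that

$$
a_j\le384\,\gamma^{-3}\min\Big\{m^2\max_h\hat a_{hj},\ \ m\sum_h\hat a_{hj}\Big\}. \tag{7}
$$

The entries of $\hat A$ sum to $H$. A token dropped by the max rule therefore has $\max_h\hat a_{hj}\le H/B$, and a token dropped by the mean rule has $\sum_h\hat a_{hj}\le H/B$. Summing (7) over the oracle's dropped tokens, of which there are at most $k$, proves both upper bounds.

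**Lower bounds: the models.** Let $\lambda=\ln(2/\epsilon)$. If $\lfloor m/4\rfloor\ge2\lambda$, apply Lemma 3 with $q=\lfloor m/4\rfloor$, noting that $9^q\le(1+K)^{0.55}\le K$. Otherwise, take $q=p_1=c_1=1$. In both cases (4) holds, and

$$
\frac m{8\lambda+4}\le q\le\frac H2,\qquad p_h\le\min\{1,\lambda^2/q^2\},\qquad\sum_h|c_h|\le K .
$$

The alphabet consists of $k$ *needles* with value $0$ and $N\ge\max\{B,k\}$ *fillers* with value $1$. For a parameter $\tau\in(0,1]$ chosen below, the heads are as follows.

- The target gives weight $1$ to fillers and $\mu=\tau N/k$ to needles.
- There are $q$ *working* heads. The $h$th gives weight $1$ to fillers and $p_h\mu$ to needles, and has readout coefficient $c_h$.
- All other heads are *idle* and have readout coefficient $0$.

On a prompt with $n_1$ needles and $n_0\ge1$ fillers, put $t=\mu n_1/n_0$. The target outputs $1/(1+t)$, and working head $h$ outputs $1/(1+p_ht)$. With no fillers, all these outputs vanish. By (4), the target is $\epsilon$-predictable with gain at most $K$, whatever the idle heads do.

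**Lower bounds: the prompt.** Take the prompt that contains each token once. We will form $J\le H$ disjoint *teams* of idle heads. Given $J$, set

$$
\tau=\min\Big\{1,\frac{Jkq^2}{4\lambda^2B}\Big\},\qquad
\alpha=\frac{\lambda^2\tau}{kq^2}\le\frac J{4B},\qquad
\eta=\min\Big\{\alpha,\frac1{4N}\Big\}.
$$

In a working head, each needle has attention less than $p_h\tau/k\le\alpha$, and each filler has attention at least $1/(2N)\ge\eta$.

Choose $B$ fillers as *decoys* and divide them among the teams, with at most $\lceil B/J\rceil\le2B/J$ per team. Let each idle head give attention below $\eta$ to every needle, at least $\eta$ to every filler, and at least $\alpha$ to the decoys of its team, if it has one. These three requirements use mass at most $\frac14+\frac14+\frac12$, so such an attention vector exists. Since the tokens are distinct, suitable weights realize it.

Suppose that every decoy outranks every needle. Then the rule keeps only fillers, and

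$$
\operatorname{Reg}_k\ge\frac\tau{1+\tau}-\frac BN\ge\frac\tau2-\frac BN. \tag{8}
$$

It remains to choose the teams so that this happens.

*The max rule.* Make each idle head its own team, so that $J=H-q\ge H/2$. Every decoy scores at least $\alpha$, and every needle scores less than $\alpha$. Thus (8) holds with

$$
\tau\ge\min\{1,\ q^2Hk/(8\lambda^2B)\}.
$$

*A monotone rule $\phi$.* Form $J+1=\lfloor H/q\rfloor\ge2$ disjoint groups of $q$ heads, so that $J\ge H/(3q)$. For a group $I$, let $\pi_I\in\mathbb R^H$ equal $\alpha$ on $I$ and $\eta$ elsewhere. Choose the working heads to be the group $I^*$ that minimizes $\phi(\pi_I)$, and use the other groups as teams.

Each needle's column is strictly below $\pi_{I^*}$ in every coordinate. Each decoy of team $I$ has a column that is at least $\pi_I$ in every coordinate. Every decoy therefore outranks every needle, and (8) holds with

$$
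\tau\ge\min\{1,\ qHk/(12\lambda^2B)\}.
$$

In both cases $\tau$ does not depend on $N$. Letting $N\to\infty$ and using $q\ge m/(8\lambda+4)$ proves the lower bounds. ∎
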